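# The Limits of PAC-Bayesian Bound Minimization for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the PAC-Bayes bound for linear classifiers with spherical Gaussian posteriors, on worst-case training sets of $m$ examples in unrestricted dimension. We show that, unless P = NP, no polynomial-time algorithm minimizes it within a factor $m^{1/3-\epsilon}$, whereas a rescaled soft-margin SVM is always within a factor $O(m^{1/3})$. The lower bound follows from a hardness result for large margins whose exponent is also optimal: it is NP-hard to find a linear classifier whose training error is within a factor $(1/\gamma)^{1-\epsilon}$ of the best $\gamma$-margin error.

## 1. Introduction

A risk bound becomes a learning algorithm only when we can find a classifier that makes it small. Germain et al. (2009) followed this route for the PAC-Bayes bounds of Seeger (2002) and Catoni (2007), using the Gaussian posteriors of Langford and Shawe-Taylor (2003). They obtained two non-convex objective functions, which they minimized by gradient descent. They also noted that the soft-margin SVM solves a convex relaxation, whose solution may be suboptimal. We ask how much closer to the smallest bound an efficient algorithm can be guaranteed to get.

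The question is tied to the agnostic learning of classifiers with margin $\gamma$, which Ben-David and Simon (2000) proved to be NP-hard. Minimizing the hinge loss gives an error within a factor $O(1/\gamma)$ of the best $\gamma$-margin error. The known polynomial-time improvements are logarithmic (Long & Servedio, 2011; Birnbaum & Shalev-Shwartz, 2012). Nearly matching lower bounds hold for convex surrogate losses (Ben-David et al., 2012) and for kernel methods (Daniely et al., 2014), but these do not apply to algorithms that attack a non-convex objective directly.

For general algorithms, Arora et al. (1997) obtained subpolynomial hardness factors without a margin condition. The closest earlier work is that of Diakonikolas et al. (2019), on learners that output a linear classifier. They exclude a factor $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$ if NP ≠ RP. Assuming also the Sliding Scale Conjecture, they exclude $(1/\gamma)^c$ for some unspecified $c>0$.

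In this paper, we raise this factor to $(1/\gamma)^{1-\epsilon}$ for every $\epsilon>0$. The reduction starts from 3-SAT and uses neither that conjecture nor the PCP theorem. We deduce that it is NP-hard to distinguish training sets having a Gaussian PAC-Bayes bound of at most $m^{-1/3+\epsilon}$ from those on which every linear classifier has empirical risk at least $m^{-\epsilon}$. We then show that the SVM always comes within a factor $O(m^{1/3})$ of the smallest bound. Hence, unless P = NP, the convex relaxation already has the best possible exponent.

These are worst-case statements, in a dimension that grows with $m$. They concern linear classifiers and Gibbs classifiers over them, and say nothing about other kinds of predictors.

## 2. Sparse Solutions of Linear Systems

A training example can enforce a linear inequality on the weight vector, but only up to a slack that depends on the margin. We therefore begin with a hardness theorem for linear systems that tolerates an inverse-polynomial slack.

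Let $r\ge10$ be a fixed integer, and let $\psi$ be a 3-CNF formula with $n$ variables and at most $n$ clauses. By adding unused variables, we may suppose that $n$ is a power of two, that $n\ge r^2$, and that $n$ exceeds any given constant. Put

$$\Lambda= n^{r^3},\qquad q= n^{r^3+8r^2},\qquad s=(2n-1)\,n^{r+8},$$

$$\rho= n^{-6},\qquad \theta=\frac{\rho}{2q},\qquad \kappa=\Lambda^{-12}.$$

For large $r$, both $q$ and $1/\theta$ are only slightly larger powers of $n$ than $\Lambda$, while $s$ is a very small power of $\Lambda$.

A *system* is a list of inequalities $\mathbf a\cdot\mathbf z+a_0\ge0$ whose coefficients, including $a_0$, lie in $\{-1,0,1\}$. A *$\kappa$-solution* is a real vector $\mathbf z$ with $\mathbf a\cdot\mathbf z+a_0\ge-\kappa$ for each of them.

**Theorem 2.1.** *For any fixed $r\ge10$, one can construct from $\psi$, in polynomial time, a system with at most $\Lambda^{11}$ variables and at most $\Lambda^{11}$ inequalities. It has $sq$ distinguished variables, called outputs, with the following properties.*

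1. *If $\psi$ is satisfiable, the system has a $\{0,1\}$-valued solution in which exactly $s$ outputs equal 1.*
2. *If $\psi$ is unsatisfiable, every $\kappa$-solution has more than $\Lambda/4$ outputs of value at least $\theta$.*

The variables will describe the distributions of hashed values of parts of an assignment. If these distributions are nearly sparse, we can glue them into a true distribution over assignments. Each gluing step multiplies the error by a constant, so we glue along a tree of logarithmic depth.[^1]

[^1]: Locally consistent distributions go back to Sherali and Adams (1990). Recovering an assignment from short consistent lists is the theme of Barto and Kozik (2022) and Guruswami et al. (2024). Umans (1999) used dispersers to obtain polynomial hardness factors for problems on circuits.

### 2.1. A small family of linear hash functions

We need far fewer hash functions than there are points to be hashed. They are provided by the following result.

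**Lemma 2.1** (Guruswami et al., 2009, Theorem 3.3)**.** *Let $\mathbb F$ be a finite field, let $E\in\mathbb F[Y]$ be irreducible of degree $n$, and let $H\ge2$ and $\ell\ge1$ be integers. For $x\in\mathbb F[Y]$ of degree less than $n$ and $y\in\mathbb F$, put*

$$g_y(x)=\Big(\big(x^{H^i}\bmod E\big)(y)\Big)_{i=0}^{\ell-1}\in\mathbb F^\ell .$$

*Then every set $W$ of at most $H^\ell$ such polynomials satisfies*

$$\sum_{y\in\mathbb F}|g_y(W)|\ \ge\ \big(|\mathbb F|-(n-1)(H-1)\ell\big)\,|W| .$$

We take $|\mathbb F|=n^{r+8}$, $H=n^r$ and $\ell=r^2$. Then $H^\ell=\Lambda$, and $\Sigma=\mathbb F^\ell$ has $q$ elements. The field has characteristic two, so $E$ can be found in deterministic polynomial time (Shoup, 1990).

We identify $x\in\mathbb F_2^n$ with the polynomial having these coefficients. Since $H$ is a power of two, each $g_y:\mathbb F_2^n\to\Sigma$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2010). Since $nH\ell/|\mathbb F|\le\rho$, a uniform $y\in\mathbb F$ gives

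$$\mathop{\mathbf E}_{y}\,|g_y(W)|\ \ge\ (1-\rho)|W|\qquad\text{whenever }|W|\le\Lambda .\tag{1}$$

All distances between distributions below are total variation distances.

**Lemma 2.2.** *Let $\mu$ and $\nu$ be distributions on $\mathbb F_2^n$.*

1. *If $|\operatorname{supp}\mu|\le\Lambda$, there are decoders $d_y:\Sigma\to\operatorname{supp}\mu$ such that $\mathbf E_y\Pr_{x\sim\mu}\big(d_y(g_y(x))\ne x\big)\le\rho$.*
2. *Let $\eta<1/2$. Suppose that, for every $y$, some set $\mathcal L_y\subseteq\Sigma$ of size at most $\Lambda/4$ satisfies $\Pr_{x\sim\nu}(g_y(x)\notin\mathcal L_y)\le\eta$. Then $\nu$ is within distance $2\eta$ of a distribution supported on at most $\Lambda$ points of $\operatorname{supp}\nu$.*

*Proof.* For the first part, let $d_y(v)$ be a most probable preimage of $v$ in $\operatorname{supp}\mu$, or any point of the support if there is none. Decoding succeeds with probability

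$$\sum_{v\in g_y(\mathbb F_2^n)}\ \max_{x:\,g_y(x)=v}\mu(x)\ =\ \int_0^\infty\big|g_y(\{x:\mu(x)>t\})\big|\,dt .$$

By (1), the mean of this quantity over $y$ is at least $(1-\rho)\int_0^\infty|\{x:\mu(x)>t\}|\,dt=1-\rho$.

For the second part, let $W=\{x:\Pr_y(g_y(x)\notin\mathcal L_y)\le1/2\}$. Markov's inequality gives $\nu(W)\ge1-2\eta$. If $W$ had a subset $W'$ of size $\Lambda$, we would have

$$\mathop{\mathbf E}_y|g_y(W')|\ \le\ \mathop{\mathbf E}_y\Big(|\mathcal L_y|+\big|\{x\in W':g_y(x)\notin\mathcal L_y\}\big|\Big)\ \le\ \frac\Lambda4+\frac\Lambda2,$$

contradicting (1). Hence $|W|<\Lambda$, and it suffices to condition $\nu$ on $W$. □

### 2.2. Construction and analysis of the system

For each clause $c$, let $\pi_c(x)$ be the triple of bits of $x$ read by $c$. Embed $\mathbb F_2^3$ linearly in $\Sigma$, and let $\mathcal G$ be the indexed family of all maps $g_y$ and $\pi_c$. All its members are linear, and $|\mathcal G|\le2|\mathbb F|$.

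Arrange the dyadic intervals of $[n]=\{1,\dots,n\}$ in a complete binary tree. For each of its $2n-1$ nodes $I$, let $V_I$ be the set of vectors of $\mathbb F_2^n$ that vanish outside $I$. The children of an internal node $I$ are denoted by $I_0$ and $I_1$.

A *table* on a finite set consists of one variable per element, and these variables are constrained to be non-negative and to sum to one. We introduce the following tables:

- for each $i\in[n]$, a table $U_i$ on $V_{\{i\}}$;
- for each node $I$ and $g,g'\in\mathcal G$, a table $A_I^{g,g'}$ on $\Sigma^2$ and a table $O_I^g$ on $\Sigma$;
- for each internal node $I$ and $f,g,g'\in\mathcal G$, a table $M_I^f$ on $\Sigma^2$ and a table $T_I^{f,g,g'}$ on $\Sigma^6$.

Write the points of $\Sigma^6$ as $(u_0,v_0,v_0',u_1,v_1,v_1')$. Requiring one table to be the image of another under a given map is a set of linear equations, each of which is a pair of inequalities. We impose, for all indices:

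**(C1)** The image of $U_i$ under $x\mapsto(g(x),g'(x))$ is $A_{\{i\}}^{g,g'}$.

**(C2)** Under $T_I^{f,g,g'}$, and for $j=0,1$,

$$(u_j,v_j)\sim A_{I_j}^{f,g},\qquad (u_j,v_j')\sim A_{I_j}^{f,g'},$$

$$(u_0,u_1)\sim M_I^f,\qquad (v_0+v_1,\ v_0'+v_1')\sim A_I^{g,g'}.$$

**(C3)** The first marginal of $A_I^{g,g}$ is $O_I^g$.

**(C4)** The table $O_{[n]}^{\pi_c}$ vanishes at the triple that falsifies $c$.

The outputs are the entries of the $s$ tables $O_I^{g_y}$.

*Proof of Theorem 2.1.* There are at most $1000\,n|\mathbb F|^3q^6\le n^{6r^3+48r^2+3r+27}\le\Lambda^{11}$ variables and inequalities. All coefficients lie in $\{-1,0,1\}$.

Suppose that $x$ satisfies $\psi$, and let $x_I\in V_I$ agree with $x$ on $I$. Let $T_I^{f,g,g'}$ be the point mass at $(u_j,v_j,v_j')=(f(x_{I_j}),g(x_{I_j}),g'(x_{I_j}))$, $j=0,1$. Let $U_i$, $A_I^{g,g'}$, $O_I^g$ and $M_I^f$ be the point masses at $x_{\{i\}}$, $(g(x_I),g'(x_I))$, $g(x_I)$ and $(f(x_{I_0}),f(x_{I_1}))$, respectively. Since $x_I=x_{I_0}+x_{I_1}$ and all maps are linear, every constraint holds. This proves the first claim.

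For the second claim, consider a $\kappa$-solution with at most $\Lambda/4$ outputs of value at least $\theta$. We show that $\psi$ is satisfiable.

*Step 1: normalization.* Put $N=\Lambda^{11}$, so that $4N\kappa\le\rho$. Replacing a table by its positive part moves it by at most $N\kappa$ in $\ell_1$ norm, and leaves its sum within $2N\kappa$ of one. Dividing by that sum gives a probability distribution within $3N\kappa$ of the original table in $\ell_1$ norm. From now on, the tables denote these distributions.

Taking an image does not increase $\ell_1$ distances. Each identity in (C1)–(C3) thus holds up to $N\kappa+6N\kappa$ in $\ell_1$ norm, and hence up to total variation distance $\rho$. The entry in (C4) is at most $\kappa+3N\kappa\le\rho$.

An entry that is now at least $\rho/q$ was originally at least $\theta$. The other entries of a table on $\Sigma$ have total mass at most $\rho$. Therefore

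$$\text{each }O_I^{g_y}\text{ has mass at least }1-\rho\text{ on a set of size at most }\Lambda/4.\tag{2}$$

*Step 2: gluing.* Let $e_k=(5\cdot12^k-4)\rho$. For $k\le\log_2n$, we have $e_k+2\rho\le5n^4\rho=5/n^2$. We prove the following statement by induction on the height $k$ of $I$.

> There is a distribution $\mu_I$ on at most $\Lambda$ points of $V_I$ such that, for all $g,g'\in\mathcal G$, the table $A_I^{g,g'}$ is within distance $e_k$ of the law of $(g(x),g'(x))$ for $x\sim\mu_I$.

At a leaf, take $\mu_{\{i\}}=U_i$ and use (C1).

Now let $I$ have height $k+1$. Apply the first part of Lemma 2.2 to both children. Averaging over $y$ gives a single map $f=g_y$ and decoders $d_j:\Sigma\to V_{I_j}$ whose failure probabilities $\eta_j$ under $\mu_{I_j}$ satisfy $\eta_0+\eta_1\le2\rho$. Let $\nu$ be the law of $d_0(u_0)+d_1(u_1)$ for $(u_0,u_1)\sim M_I^f$. It is a distribution on $V_I$, and it does not depend on $g$ or $g'$.

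Fix $g,g'$ and draw a point from $T_I^{f,g,g'}$. By (C2) and the induction hypothesis, the law of $(u_j,v_j)$ is within $e_k+\rho$ of the law of $(f(x),g(x))$ for $x\sim\mu_{I_j}$. Hence

$$\Pr\big(v_j\ne g(d_j(u_j))\big)\ \le\ e_k+\rho+\eta_j,$$

and the same holds for $v_j'$ and $g'$. Put $X=d_0(u_0)+d_1(u_1)$. By linearity and a union bound over these four events,

$$\Pr\Big((v_0+v_1,\ v_0'+v_1')\ne\big(g(X),g'(X)\big)\Big)\ \le\ 4e_k+8\rho .$$

By (C2), the law of the left-hand pair is within $\rho$ of $A_I^{g,g'}$, and the law of $X$ is within $\rho$ of $\nu$. Thus $A_I^{g,g'}$ is within $4e_k+10\rho$ of the image of $\nu$ under $(g,g')$.

Combining this with (C3) and (2), we see that $\nu$ satisfies the hypothesis of the second part of Lemma 2.2 with $\eta=4e_k+12\rho<1/2$. Let $\mu_I$ be the distribution that it provides. Then $A_I^{g,g'}$ is within

$$(4e_k+10\rho)+2\eta\ =\ 12e_k+34\rho\ \le\ e_{k+1}$$

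of the image of $\mu_I$, which completes the induction.

*Step 3: the root.* By (C3) and (C4), an assignment drawn from $\mu_{[n]}$ falsifies any given clause with probability at most $e_{\log_2n}+2\rho\le5/n^2$. There are at most $n$ clauses and $n>5$, so some assignment satisfies them all. □

## 3. From Linear Systems to Linear Classifiers

An example is a pair $(\mathbf x,y)$, where $\mathbf x\in\mathbb R^d$ is a non-zero feature vector and $y\in\{-1,+1\}$. A training set $S$ is a list of examples, in which repetitions are allowed. A weight vector $\mathbf w$ defines the classifier $h_{\mathbf w}(\mathbf x)=\operatorname{sgn}(\mathbf w\cdot\mathbf x)$. Its empirical risk $R_S(h_{\mathbf w})$ is the fraction of $S$ that it misclassifies. For $\mathbf w\neq\mathbf 0$, the *$\gamma$-margin error* $R_S^\gamma(\mathbf w)$ is the fraction of $S$ on which

$$\frac{y\,\mathbf w\cdot\mathbf x}{\|\mathbf w\|\,\|\mathbf x\|}\le\gamma .$$

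Algorithms receive explicit rational feature vectors and return rational weight vectors.

Used directly, Theorem 2.1 would give a hardness factor that is only a small power of $1/\gamma$, because the system is much larger than its gap. We therefore compose the system with itself $r$ times, in the spirit of the gap amplification of Arora et al. (1997). We compose only through the outputs. The gap is then raised to the power $r$, while the size of the auxiliary tables and the slack $\kappa$ are paid for only once.

**Theorem 3.1.** *For any $\epsilon\in(0,1/2)$, there is a polynomial-time map from 3-CNF formulas $\psi$ to pairs $(S,\gamma)$ with the following properties. The number $1/\gamma$ is an integer between $n$ and a polynomial in $n$. Both $|S|$ and the dimension are at most $1/\gamma$. Moreover:*

1. *If $\psi$ is satisfiable, some $\mathbf w$ has $R_S^\gamma(\mathbf w)\le\gamma^{1-\epsilon}$.*
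2. *If $\psi$ is unsatisfiable, every $\mathbf w$ has $R_S(h_{\mathbf w})\ge\gamma^{\epsilon}$.*

*Proof.* Apply Theorem 2.1 with $r=\lceil26/\epsilon\rceil$, and put

$$b=sq,\qquad \Gamma=\theta^{-r}/\kappa,\qquad \gamma=\Lambda^{-(r+34)}.$$

We have $q^r=\Lambda^{r+8}$, and each of $s^r$, $(2/\rho)^r$ and $4^r$ is at most $\Lambda$. Consequently,

$$b^r\le\Lambda^{r+9},\qquad \Gamma\le\Lambda^{r+21},\qquad \gamma^{-\epsilon}\ge\Lambda^{26}.\tag{3}$$

*The training set.* Consider the complete $b$-ary tree of height $r$. The coordinates of $\mathbf w$ are two scalars $\beta$ and $\sigma_{\rm root}$, together with a separate copy $\mathbf z^t$ of the variables of the system for every internal node $t$. The $b$ children of $t$ correspond to the $b$ outputs in $\mathbf z^t$. For a child $t'$, we write $\sigma_{t'}$ for the corresponding coordinate.

We list the following linear forms in $\mathbf w$.

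| Form | Listed for | Multiplicity |
|---|---|---|
| $\beta$ | the whole tree | $b^r$ |
| $\sigma_{\rm root}-\Gamma\beta$ | the whole tree | $b^r$ |
| $\mathbf a\cdot\mathbf z^t+a_0\sigma_t+\beta$ | each node $t$ of height $i\ge1$ and each inequality $(\mathbf a,a_0)$ | $b^i$ |
| $\beta-\sigma_t$ | each leaf $t$ | $1$ |

For each occurrence of a form, with integer coefficient vector $\mathbf x$, we put both $(\mathbf x,+1)$ and $(-\mathbf x,-1)$ in $S$. There are $b^{r-i}$ nodes of height $i$, so

$$2b^r\ \le\ |S|\ \le\ 2(3+r\Lambda^{11})\,b^r\ \le\ \Lambda^{r+21}.$$

The dimension is at most $2+\Lambda^{11}b^r\le\Lambda^{r+21}$.

*The satisfiable case.* Let $\mathbf z^*$ be the solution given by Theorem 2.1. Set $\beta=1$ and $\sigma_{\rm root}=2\Gamma$. Going down the tree, set $\mathbf z^t=\sigma_t\mathbf z^*$.

Exactly $s^j$ nodes of depth $j$ have $\sigma_t\ne0$. Since $\sum_{j<r}s^j\le s^r\le\Lambda$, the vector $\mathbf w$ has at most $2+\Lambda^{12}$ non-zero coordinates. Each is at most $2\Gamma$, so $\|\mathbf w\|\le3\Gamma\Lambda^6<\Lambda^{r+28}$.

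The first form equals 1, and its coefficient vector has norm 1. The second equals $\Gamma$, with a coefficient vector of norm at most $2\Gamma$. Each form of the third kind is at least 1, with a coefficient vector of norm at most $(\Lambda^{11}+2)^{1/2}\le\Lambda^6$. All but $s^r$ leaf forms equal 1, with coefficient vectors of norm $\sqrt2$.

Thus all but $2s^r$ examples satisfy $y\,\mathbf w\cdot\mathbf x/\|\mathbf x\|\ge\Lambda^{-6}$, and so have normalized margin greater than $\gamma$. By (3),

$$R_S^\gamma(\mathbf w)\ \le\ (s/b)^r\ =\ \gamma\Lambda^{26}\ \le\ \gamma^{1-\epsilon}.$$

*The unsatisfiable case.* Fix any $\mathbf w$, and say that a form *fails* if its value is at most zero. At least one of its two examples is then misclassified, whichever sign is given to zero. We show that there are at least $(\Lambda/4)^r$ failures, counted with multiplicity.

If one of the first two forms fails, this follows from $b\ge\Lambda$. Otherwise, we rescale $\mathbf w$ so that $\beta=1$ and $\sigma_{\rm root}>\Gamma$. It now suffices to prove the following claim: if $t$ has height $i$ and $\sigma_t\ge\theta^{-i}/\kappa$, then the forms listed for $t$ and its descendants account for at least $(\Lambda/4)^i$ failures.

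At a leaf, $\sigma_t\ge1$, so its form fails. At an internal node, a failure of one of its own forms has multiplicity $b^i\ge(\Lambda/4)^i$. If none of them fails, then $\mathbf z^t/\sigma_t$ is a $\kappa$-solution, because $1/\sigma_t\le\kappa$. By Theorem 2.1, more than $\Lambda/4$ children $t'$ then have

$$\sigma_{t'}\ \ge\ \theta\sigma_t\ \ge\ \theta^{-(i-1)}/\kappa .$$

Their subtrees are disjoint, and the claim follows by induction on $i$.

We conclude that $R_S(h_{\mathbf w})\ge(\Lambda/4)^r/\Lambda^{r+21}\ge\Lambda^{-22}\ge\gamma^\epsilon$. □

The ratio between the two cases is $(1/\gamma)^{1-2\epsilon}$, which gives the NP-hardness result announced in the abstract. The exponent cannot exceed 1 unless P = NP. Indeed, for a unit vector $\mathbf w$, the average hinge loss of $\mathbf w/\gamma$ on the normalized examples is at most $(1+1/\gamma)R_S^\gamma(\mathbf w)$, and the hinge loss is a convex upper bound on the zero-one loss.

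Theorem 3.1 also applies to learning from random examples. An *$\alpha$-agnostic proper learner* receives $\gamma$, an accuracy $\epsilon_0$, and independent examples from an arbitrary distribution. With probability at least $2/3$, it must return a linear classifier whose risk is at most $\epsilon_0$ plus $\alpha$ times the best $\gamma$-margin error on that distribution.

**Corollary 3.1.** *Unless NP = RP, for any $\epsilon\in(0,1)$, no $(1/\gamma)^{1-\epsilon}$-agnostic proper learner runs in time polynomial in $d$, $1/\gamma$, $1/\epsilon_0$ and the bit length of the examples.*

*Proof.* Apply Theorem 3.1 with $\epsilon/3$, and run the learner on the uniform distribution over $S$ with $\epsilon_0=\gamma$. Accept $\psi$ if the returned classifier has $R_S(h_{\mathbf w})<\gamma^{\epsilon/3}$. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $2/3$, because $\gamma^{2\epsilon/3}+\gamma<\gamma^{\epsilon/3}$ for large $n$. □

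### 3.1. Hardness of the two PAC-Bayes objectives

Let $S$ contain $m$ examples, and write $\bar{\mathbf x}_i=y_i\mathbf x_i/\|\mathbf x_i\|$. A Gibbs classifier predicts with a weight vector drawn from a posterior distribution, so its risk is an average of risks of linear classifiers. For the prior $N(\mathbf 0,I)$ and the posterior $N(\mathbf w,I)$, the Kullback-Leibler divergence is $\frac12\|\mathbf w\|^2$. The corresponding Gibbs classifier $G_{\mathbf w}$ has empirical risk

$$R_S(G_{\mathbf w})=\frac1m\sum_{i=1}^m\Phi(\mathbf w\cdot\bar{\mathbf x}_i),$$

where $\Phi$ is the upper tail of the standard normal distribution.

Fix $\delta\in(0,1]$ and put $L=\ln(\xi(m)/\delta)$, where $\xi(m)=\sum_{k=0}^m\binom mk(k/m)^k(1-k/m)^{m-k}$ lies between $2$ and $m+1$. Let $\mathrm{kl}$ denote the Kullback-Leibler divergence between Bernoulli distributions. The two objective functions of Germain et al. (2009) are

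$$\mathcal B_S(\mathbf w)\stackrel{\rm def}{=}\sup\Big\{p\ :\ \mathrm{kl}\big(R_S(G_{\mathbf w}),p\big)\le\tfrac1m\big(\tfrac12\|\mathbf w\|^2+L\big)\Big\},$$

$$F_C(\mathbf w)\stackrel{\rm def}{=}C\,m\,R_S(G_{\mathbf w})+\tfrac12\|\mathbf w\|^2 .$$

The first is their bound on the true risk of $G_{\mathbf w}$. Minimizing the second amounts to minimizing Catoni's bound with parameter $C>0$. We write $\mathcal B_S^*=\min_{\mathbf w}\mathcal B_S(\mathbf w)$. The minimum exists because $\mathcal B_S$ is continuous, is less than 1, and tends to 1 at infinity.

A misclassified example has $\Phi(\mathbf w\cdot\bar{\mathbf x}_i)\ge1/2$. Also, $\mathrm{kl}(u,p)\ge(p-u)^2/(2p)\ge p/2-u$ for $u\le p$. Hence

$$\tfrac12R_S(h_{\mathbf w})\ \le\ R_S(G_{\mathbf w})\ \le\ \mathcal B_S(\mathbf w)\ \le\ \tfrac2m\big(F_1(\mathbf w)+L\big).\tag{4}$$

We will also use the scale $\tau=\sqrt{2\ln m}$, for which $\Phi(\tau)\le\frac12e^{-\tau^2/2}=\frac1{2m}$.

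**Theorem 3.2.** *For any fixed $\delta\in(0,1]$, any rational $a\in[1/3,1)$, and any $\epsilon\in(0,1)$, there is a polynomial-time map from 3-CNF formulas $\psi$ to training sets $S$ of $m\ge n$ examples such that:*

1. *If $\psi$ is satisfiable, some $\mathbf w$ has $\mathcal B_S(\mathbf w)\le m^{-a+\epsilon}$ and $F_1(\mathbf w)\le m^{1-a+\epsilon}$.*
2. *If $\psi$ is unsatisfiable, every linear classifier has empirical risk at least $m^{(1-3a)/2-\epsilon}$. The same then holds for the Gibbs classifier of every posterior over linear classifiers.*

*Proof.* Let $(S_0,\gamma)$ be given by Theorem 3.1 with $\epsilon/2$. Put $Z=1/\gamma$ and $m=2\lceil Z^{2/(1-a)}\rceil$. Then $m\ge2Z^3$ and $Z^2\le m^{1-a}\le4Z^2$.

Take $\lceil Z^3/|S_0|\rceil$ copies of $S_0$, which together contain between $Z^3$ and $2Z^3$ examples. Add a new coordinate, equal to zero on these examples, and let $\mathbf e$ be its basis vector. Complete the training set to size $m$ with copies of $(\mathbf e,+1)$.

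If $\psi$ is satisfiable, let $\mathbf w_0$ be a unit vector with $R_{S_0}^\gamma(\mathbf w_0)\le Z^{-1+\epsilon/2}$, and put $\mathbf w=\tau(Z\mathbf w_0+\mathbf e)$. All but at most $2Z^{2+\epsilon/2}$ examples have $\mathbf w\cdot\bar{\mathbf x}_i\ge\tau$. Therefore

$$F_1(\mathbf w)\ \le\ 2Z^{2+\epsilon/2}+\tfrac12+(Z^2+1)\ln m\ =\ O\big(m^{1-a+\epsilon/2}\big).$$

For large $n$, the first claim follows from this estimate and (4).

If $\psi$ is unsatisfiable, every linear classifier makes at least $Z^{3-\epsilon/2}\ge\frac18m^{3(1-a)/2-\epsilon/2}$ errors on the copies of $S_0$. For large $n$, dividing by $m$ gives the second claim. □

The gap is widest at $a=1/3$, where it gives our main lower bound.

**Corollary 3.2.** *Fix $\delta\in(0,1]$, $C>0$ and $\epsilon\in(0,1/3)$.*

1. *Unless P = NP, no polynomial-time algorithm returns, for every $S$, a vector $\mathbf w$ with $\mathcal B_S(\mathbf w)=O(m^{1/3-\epsilon})\,\mathcal B_S^*$. The same holds for the minimization of $F_C$.*
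2. *Unless NP = RP, no randomized polynomial-time algorithm has the following guarantee for every distribution $D$ and every $m$: given $S\sim D^m$, it returns with probability at least $2/3$ a linear classifier of true risk $O(m^{1/3-\epsilon})\,\mathcal B_S^*$.*

*Proof.* Let $S$ be given by Theorem 3.2 with $a=1/3$ and $\epsilon/3$. In both cases, we accept $\psi$ if the returned vector satisfies $R_S(h_{\mathbf w})<m^{-\epsilon/3}$. This never happens when $\psi$ is unsatisfiable. Suppose then that $\psi$ is satisfiable.

For the first claim, $\mathcal B_S^*$ and $\frac1m\min F_C$ are both $O(m^{-1/3+\epsilon/3})$. Either guarantee therefore gives $R_S(G_{\mathbf w})=O(m^{-2\epsilon/3})$. By (4), we accept for large $n$.

For the second claim, let $D$ be uniform on $S$, and run the algorithm on $S'\sim D^m$. Consider the vector of Theorem 3.2. By Markov's inequality, with probability at least $5/6$, its value of $F_1$ on $S'$ is at most six times its value on $S$. In that case, (4) gives $\mathcal B_{S'}^*=O(m^{-1/3+\epsilon/3})$. With probability at least $1/2$, the returned classifier thus has true risk $O(m^{-2\epsilon/3})$. This true risk equals $R_S(h_{\mathbf w})$, so we accept for large $n$. □

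The second claim concerns the true risk itself. It therefore also covers algorithms that choose their linear classifier by cross-validation, with a learned prior, or by minimizing some other risk bound.

## 4. Convex Relaxation of the PAC-Bayes Bound

We now show that the exponents of Section 3.1 are attained, by adapting the usual analysis of the hinge loss. Consider

$$J(\mathbf v)\stackrel{\rm def}{=}\sum_{i=1}^m\max(0,\,1-\mathbf v\cdot\bar{\mathbf x}_i)+\frac{\ln m}{2}\,\|\mathbf v\|^2 .$$

Up to a positive factor, this is the soft-margin SVM objective on normalized features, with $C=1/\ln m$. It can be minimized to within any fixed additive error in polynomial time.

**Theorem 4.1.** *For any training set $S$ of $m\ge3$ examples, any $\delta\in(0,1]$, and any $\mathbf v$ with $J(\mathbf v)\le\min J+1$, we have*

$$\mathcal B_S(\tau\mathbf v)\ \le\ 56\Big(\sqrt{m\,\mathcal B_S^*}+\ln m\Big)\,\mathcal B_S^*\qquad\text{and}\qquad\mathcal B_S(\tau\mathbf v)\ \le\ 120\,m^{1/3}\,\mathcal B_S^* .$$

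*Proof.* Since $\mathcal B_S\le1$, we may suppose that $\mathcal B_S^*\le1/2$. Let $\mathbf w^*$ minimize $\mathcal B_S$, and put $k=m\mathcal B_S^*$. For $u\le p\le1/2$, we have $\mathrm{kl}(u,p)\le-\ln(1-p)\le2p$. Hence

$$\tfrac12\|\mathbf w^*\|^2+L\ =\ m\,\mathrm{kl}\big(R_S(G_{\mathbf w^*}),\mathcal B_S^*\big)\ \le\ 2k .$$

In particular, $\|\mathbf w^*\|\le2\sqrt k$ and $L\le2k$. Since $L\ge\ln2$, we also have $k\ge1/3$.

Because $\Phi(1)>1/7$ and $mR_S(G_{\mathbf w^*})\le k$, at most $7k$ examples have $\mathbf w^*\cdot\bar{\mathbf x}_i<1$. Each has hinge loss at most $1+2\sqrt k$. Therefore

$$J(\mathbf v)\ \le\ J(\mathbf w^*)+1\ \le\ 7k\big(1+2\sqrt k\big)+2k\ln m+1 .$$

Next, $\Phi(\tau u)\le\max(0,1-u)+\Phi(\tau)$ for every real $u$. This is immediate for $u\le0$ and for $u\ge1$, and it follows from the convexity of $\Phi$ on $[0,\infty)$ for $u\in[0,1]$. Since $\frac12\|\tau\mathbf v\|^2=\|\mathbf v\|^2\ln m$, we obtain $F_1(\tau\mathbf v)\le2J(\mathbf v)+\frac12$. By (4),

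$$m\,\mathcal B_S(\tau\mathbf v)\ \le\ 4J(\mathbf v)+1+2L\ \le\ 56k^{3/2}+(47+8\ln m)\,k\ \le\ 56k\big(\sqrt k+\ln m\big).$$

This is the first inequality. If $k\le m^{2/3}$, it implies the second, because $\ln m\le(3/e)\,m^{1/3}$. If $k>m^{2/3}$, then $\mathcal B_S(\tau\mathbf v)\le1\le m^{1/3}\mathcal B_S^*$. □

When $\mathcal B_S^*\le m^{-a}$ for a fixed $a\in[1/3,1)$, the SVM thus obtains a bound of $O(m^{(1-3a)/2})$. By Theorem 3.2, this exponent cannot be improved in polynomial time anywhere in that range, unless P = NP.

## 5. Conclusion

We have determined the exponent with which the Gaussian PAC-Bayes bound for linear classifiers can be approximately minimized in polynomial time. A single SVM solution, suitably rescaled, is within a factor $O(m^{1/3})$ of the optimum, and a factor $m^{1/3-\epsilon}$ on all training sets would imply P = NP. Direct minimization may give better bounds on real data, as in the experiments of Germain et al. (2009). But a polynomial improvement of the guarantee requires assumptions on the data.

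The same reduction shows that the factor $1/\gamma$ of the hinge loss has the optimal exponent among polynomial-time learners that output a linear classifier, unless NP = RP.

Two questions remain. First, our unsatisfiable instances force an error of $\gamma^\epsilon$, whereas Guruswami and Raghavendra (2009) force an error close to $1/2$ with a much smaller ratio between the two cases. We do not know whether both features can be obtained together. Second, we do not know whether predictors other than linear or Gibbs classifiers allow a better exponent.
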